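\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Optimal Deterministic Competitive Ratio for Flow Time Plus Energy on a Fixed Number $m\ge2$ of Servers is $\Theta(\sqrt{\alpha})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does an online scheduler lose, in flow time plus energy, when it has several speed-scalable servers instead of one? With power function $s^\alpha$, one server admits a competitive ratio independent of $\alpha$, while the best known bounds for several servers grow almost linearly in $\alpha$. We determine the true order for unweighted jobs of known size, with preemption and migration, on any fixed number $m\ge2$ of identical servers. As $\alpha\to\infty$, the optimal deterministic ratio is $\Theta(\sqrt\alpha)$. The same proof shows that the optimal deterministic ratio for flow time alone, with speed augmentation $1+\epsilon$, is $\Theta(\sqrt{\log(1/\epsilon)/\epsilon})$ as $\epsilon\to0$. The constants depend on $m$, and this is unavoidable: a bound valid for all $m$ must be $\Omega((\alpha/\log\alpha)^{3/5})$.
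\end{abstract}

\section{Introduction}

A server with \emph{speed scaling} can run at any speed $s$ by drawing power $s^\alpha$. Faster service shortens the time jobs spend in the system but uses more energy, and the standard objective is the sum of the two costs, \emph{flow time plus energy} \cite{AF}.

With several servers, an online scheduler faces a difficulty that one server does not have. If it postpones a long job in favour of short ones, the long job may later run alone while other servers idle. At fixed speeds the lost capacity cannot be recovered, and no constant competitive ratio is possible. With speed scaling it can be bought back, at a price that rises with $\alpha$. The growth of the optimal ratio in $\alpha$ therefore measures how much speed scaling helps.

\subsection{Prior Work}

\subsubsection{Single Server}
Shortest remaining processing time (SRPT) scheduling minimizes flow time \cite{Smith}. With a speed that depends on the number of unfinished jobs, it is constant competitive for flow time plus energy, for essentially any power function \cite{BCP}. We use the following consequence of \cite{ALW}: for a power function proportional to $s^\alpha$, SRPT with power equal to the number of unfinished jobs is $3$-competitive.

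\subsubsection{Multiple Servers}
At fixed speeds, Leonardi and Raz \cite{LR} proved that the ratio of SRPT is logarithmic in the input parameters and of optimal order. With speed $2-1/m$, SRPT is $1$-competitive \cite{PSTW}. With speed $1+\epsilon$, the ratio $O(1/\epsilon)$ is achievable \cite{CGKK}, in particular by SRPT \cite{FM}.

For flow time plus energy, Vaze and Nair \cite{VN} gave the bound $4(2-1/m)^\alpha$ for SRPT with total power equal to the number of unfinished jobs. Their contrast between fixed and adjustable speeds is our starting point. Greedy dispatch achieves $O(\alpha)$ \cite{GKP}. Duality methods achieve $O(\alpha/\log\alpha)$ for weighted variants on unrelated servers \cite{DH,Thang}, with a matching lower bound in that more general setting \cite{DH}.

We know of no published bound below $\alpha/\log\alpha$, or below $1/\epsilon$, even for two identical servers. This leaves two questions. What is the optimal ratio? And is SRPT of optimal order, as it is at fixed speeds?

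\subsection{Our Contributions}

All results concern deterministic algorithms, identical servers, and unweighted jobs whose sizes are known on arrival. Preemption and migration are free.

\begin{itemize}
\item For each fixed $m\ge2$ and large $\alpha$, we give an $O(\sqrt\alpha)$-competitive algorithm for flow time plus energy. For small $\epsilon$, it also gives a $(1+\epsilon)$-speed $O(\sqrt{\log(1/\epsilon)/\epsilon})$-competitive algorithm for flow time (Theorem~\ref{thm:upper}).
\item For each fixed $m\ge2$, both bounds are optimal up to constant factors (Theorem~\ref{thm:lower}). SRPT attains neither, whatever speeds it uses (Remark~\ref{rem:srpt}).
\item The optimal ratio depends on $m$. For $2\le m\le(\alpha/\ln\alpha)^{1/5}$ it is $\Omega(\sqrt{m\alpha/\log\alpha})$, with an absolute constant (Theorem~\ref{thm:many}).
\end{itemize}

Several ingredients are classical. We use the wrap-around rule \cite{McN}, longest-first sharing \cite{MC}, the volume comparison behind the optimality of SRPT \cite{Smith}, and volume bounds by size class \cite{LR,AALR}. Lemma~\ref{lem:pack} is modelled on the John--Nirenberg inequality \cite{JN}. The lower bounds build on the dilemma in \cite{LR} between long jobs and a stream of short ones.

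\section{System Model}\label{sec:model}

There are $m\ge2$ identical servers and finitely many jobs. Job $j$ has size $p_j$, revealed on arrival. Jobs may be preempted and migrated, but a job cannot run on two servers at once. Let $n(t)$ be the number of unfinished jobs. We study two problems.

In \emph{speed scaling}, server $k$ runs at a freely chosen speed $s_k(t)$, and the cost is
\[
\int n(t)\,dt+\int\sum_{k=1}^m s_k(t)^\alpha\,dt .
\]
In \emph{speed augmentation}, the cost is the flow time $\int n(t)\,dt$. The online servers have speed $1+\epsilon$ and the offline servers have speed $1$.

Let $\opt$ be an optimal offline schedule, with cost $C_\opt$, job count $n_o$ and speeds $s^o_k$. The competitive ratio of an algorithm is the supremum, over inputs, of its cost divided by $C_\opt$. In both problems $\sum_jp_j\le C_\opt$, using $s\le1+s^\alpha$ for speed scaling. The \emph{volume} of a set of jobs is its total remaining size.

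We describe our algorithm by rates: at speed $s$, each job gets rate at most $s$ and all jobs together at most $ms$. The rates will be piecewise constant, with the next change known in advance unless a job arrives.

Such rates can be realized at speed $(1+\epsilon)s$, for any $\epsilon\in(0,1]$, without delaying any completion. After the $i$th arrival, cut time into slots of constant rates and length at most $2^{-i-1}\epsilon p_{\min}/s$, where $p_{\min}$ is the smallest size seen. In each slot, deliver $1+\epsilon$ times the prescribed work by the wrap-around rule. Slots interrupted by arrivals contain at most $\epsilon p_j/2$ of the work prescribed for job $j$, and $(1+\epsilon)(1-\epsilon/2)\ge1$.

\section{Worst Case Competitive Ratio: Upper Bounds}\label{sec:upper}

In this section and the appendices, constants $C$ and $O(\cdot)$ depend only on $m$. The algorithm has two parameters: an integer $K$, sufficiently large in terms of $m$, and $\epsilon\in[4K^{-3},1]$.

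\subsection{The Algorithm}

The idea is to keep long jobs running until about $K$ newer short jobs are waiting. An offline schedule can then get ahead on the long jobs only by holding more than $K$ jobs. A unit of lead costs it about $K$, and costs the algorithm about $1/\epsilon$ to make up. The waiting jobs multiply the algorithm's job count by $K\log K$. This suggests the ratio $K\log K+1/(\epsilon K)$.

The algorithm simulates a \emph{reference} schedule: SRPT on one server of speed $ms(t)$, with job count $n_r(t)$. For speed augmentation $s=1$, and for speed scaling $s=\max(1,n_r)^{1/\alpha}$. In both cases
\begin{equation}\label{eq:ref}
\int n_r\,dt\le3C_\opt .
\end{equation}
Indeed, one server can imitate $\opt$ at speed $\sum_ks^o_k$, and with power function $(x/m)^\alpha$ this takes no more energy. So \eqref{eq:ref} follows from the optimality of SRPT and from \cite{ALW}.

From now on, time is measured by the clock $d\tau=s(t)\,dt$, unless $dt$ is written explicitly. In this clock the reference has speed $m$. The schedule is built in three steps.

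\medskip\noindent\textbf{Step 1: the stack.}
This is a simulated schedule of total rate $m$, in which a job may get rate above $1$. Here ``size'' means remaining size. The jobs are kept in a list of nonempty \emph{blocks}. A block has four parts:
\begin{itemize}
\item $\lambda\le m-1$ \emph{leaders} and a \emph{pool} of volume $\sigma$, which together form its \emph{core};
\item a \emph{queue} of at most $(m-1)K$ jobs and a \emph{shelf} of at most $K$ jobs, which together form its \emph{buffer}.
\end{itemize}
Let $h=\sigma/(m-\lambda)$. The \emph{scale} $v$ of a block is the larger of its core volume and the largest size in its buffer.

An arriving job is inserted into the first block. A job expelled by a block is inserted into the next one. If the required block does not exist, an empty one is created, with $v=h=0$. A job of size $x$ is inserted as follows.
\begin{itemize}
\item \emph{Major insertion}, $x\ge v/K$. If $x\le h$, the job joins the pool. Otherwise the whole buffer moves to the pool and the job becomes a leader.
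\item \emph{Minor insertion}, $x<v/K$. The job joins the queue. If the queue overflows, its smallest job is removed. That job is expelled if its size is at most $v/K^2$, and goes to the shelf otherwise. If the shelf overflows, its smallest job is expelled.
\end{itemize}
Whenever the smallest leader has a size $x$ with $(m-\lambda)x\le\sigma$, it \emph{merges} into the pool. In particular, an insertion that makes $\lambda=m$ is followed at once by a merge.

Only the last block is served. If its shelf is nonempty, the smallest shelf job gets rate $m$. Otherwise let $\nu$ be the queue length and $c=\lceil\nu/K\rceil\le m-1$, and assign rates as follows.
\begin{enumerate}
\item The smallest queue job gets rate $c$.
\item The leaders get total rate $\min(\lambda,m-c)$, largest first and at most $1$ each. Equal leaders share equally.
\item The rest of the rate $m$ goes to the pool. If the pool is empty, it goes to the smallest queue job when $\lambda>0$, and to the largest when $\lambda=0$. If the queue is empty too, it is split equally among the leaders, and we say that the block \emph{stalls}.
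\end{enumerate}
The buffer jobs in service are chosen afresh at each arrival and completion, and kept in between.

The pool is served by the wrap-around rule. Whenever it gains a job or $\lambda$ changes, its jobs are laid end to end in increasing order of size. The resulting tape is cut into $m-\lambda$ lanes of length $h$, which are consumed from the left at equal rates.

\medskip\noindent\textbf{Step 2: detaching negligible jobs.}
An arrival, say of job $i$, causes at most one major insertion. After it, every job of size at most $v/K^8$ in that block's core or shelf is \emph{detached}, where $v$ is the new scale. A detached job leaves a dummy copy in its place, so Step 1 is unaffected. Dummies are never detached. The jobs detached by $i$ are processed one after another, at $K^{-3}$ times the rate of $i$ in the reference.

Steps 1 and 2 give the \emph{virtual schedule}. Let $x_j$ and $z_j$ be the remaining size and the rate of a real job $j$ in it. Then $\sum_jz_j\le m+mK^{-3}$.

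\medskip\noindent\textbf{Step 3: tickets.}
We now repair the rates above $1$. We give job $j$ total work $(1+1/K)p_j$, at rate at most $\rho=1+1/K+\epsilon$ per job and $m\rho$ overall. Dividing all rates by $1+1/K$ then gives a valid schedule of speed at most $(1+\epsilon)s(t)$.

A \emph{ticket} is a portion of a job's work that is scheduled separately. Its \emph{credit} records how much of it the virtual schedule has yet to account for.
\begin{itemize}
\item[(T1)] On arrival, $j$ gets a ticket of size $p_j/K$, whose credit is always $x_j/K$.
\end{itemize}
Every other ticket starts with credit equal to its size. Let $g_j$ be the total credit of these other tickets of $j$, and call $j$ \emph{covered} if $g_j=x_j$.
\begin{itemize}
\item[(T2)] If an insertion leaves an uncovered job $j$ in a buffer, $j$ gets a ticket of size $x_j-g_j$.
\item[(T3)] If $j$ is a leader of a stalled block and $g_j=0$, it gets a ticket of size $\min(x_j,2^ip_j/K)$, where $i$ counts its earlier (T3) tickets.
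\end{itemize}
Dummies get no tickets. Job $j$ is processed \emph{directly} at rate $y_j=\min(z_j,1)$ until it is covered, and $y_j=0$ afterwards. The credit $g_j$ falls at rate $z_j-y_j$, oldest ticket first.

A covered job stays covered. An uncovered job has $z_j>1$ only in a stall, by Lemma~\ref{lem:stack}(b) in Appendix~\ref{app:stack}. Hence $0\le g_j\le x_j$, and the direct work and tickets of $j$ add up to $(1+1/K)p_j$.

A ticket has \emph{class} $q$, an integer power of $2$, if its original size lies in $(q/2,q]$. Unfinished tickets are ordered by increasing class, and within a class by time of issue. After the direct rates are assigned, each ticket in turn gets as much rate as the limits $\rho$ and $m\rho$ allow.

\subsection{Competitive Ratio}

\begin{theorem}\label{thm:upper}
Fix $m\ge2$. With suitable parameters, the algorithm is
\begin{enumerate}
\item[(a)] $O(\sqrt\alpha)$-competitive for speed scaling, for all sufficiently large $\alpha$;
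\item[(b)] $O(\sqrt{\log(1/\epsilon)/\epsilon})$-competitive for speed augmentation $1+\epsilon$, for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

Call a class \emph{pending} if it has an unfinished ticket. The main task is to bound the number $L$ of pending classes. Define
\[
\bar n=n_o+n_r,\qquad H=\{\tau:\bar n>K\},\qquad \xi=\sum_k(s^o_k/s-1)^+ .
\]
In our clock, $\opt$ gives any $l$ jobs total rate at most $\min(l,m)+\xi$. Writing $|\cdot|$ for Lebesgue measure, put
\[
Z=\frac1K\sum_jp_j+|H|+K\log K\int\min(\bar n,K)\,\xi\,d\tau .
\]

Let $\eta=1/(24m)$ and fix a class $q$. A job is \emph{huge} in a schedule if its remaining size there exceeds $K^9q$. A block is \emph{heavy} if it holds a huge job, and \emph{light} otherwise. Heavy blocks precede light ones, by Lemma~\ref{lem:stack}(a). Statements about the stack include dummies. Let
\begin{itemize}
\item $X_q$ be the total volume of the light blocks;
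\item $X^o_q$ be the volume of the non-huge jobs of $\opt$;
\item $G_q$ be the total credit of the tickets of class at most $q$.
\end{itemize}

\begin{definition}
Class $q$ is \emph{busy} if $\max(X_q,X^o_q,G_q)>\eta q$, or if some buffer holds a non-huge job larger than $\eta q$. An \emph{episode} of class $q$ is a maximal interval on which $q$ is busy, provided a ticket of class $q$ is issued in it. Its \emph{tail} runs from its end to the last moment, before the next episode of class $q$, at which $q$ is pending and not busy. The tail is empty if there is no such moment. The episode and its tail form its \emph{span}.
\end{definition}

Simultaneous events are carried out one at a time and count as distinct moments. An episode includes the events that open and close it, and its class is not busy immediately before or after.

Issuing a ticket makes its class busy. So a pending class is always busy or in a tail. The \emph{weight} of a set of episodes is the sum of their classes. An episode of class $q$ has its own ticket of size above $q/2$, so all episodes together have weight at most $4\sum_jp_j$.

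\begin{lemma}\label{lem:count}
At all times, $n\le C(n_rK\log K+L)$, and at most $C\bar nK\log K$ classes are busy.
\end{lemma}

\begin{lemma}\label{lem:tail}
A tail $T$ of class $q$ has $|T|\le Cq/\epsilon$ and $|T\cap\{X_q=0\}|\le CKq$.
\end{lemma}

Let $\chi_j$ be the amount of time in $H$ during which $j$, or its dummy, is a leader of the last block.

\begin{definition}
An episode $e$ of class $q$ is \emph{exceptional} if one of the following holds, and \emph{regular} otherwise.
\begin{itemize}
\item[(E1)] During its span, a job with $p_j>\eta Kq$ arrives, gets a ticket of class $q$, or ceases to be huge in the stack or in $\opt$.
\item[(E2)] During $e$, the scale of a block falls from $2\eta Kq$ to $\eta Kq$.
\item[(E3)] A job with $\chi_j>\eta q$ arrives during $e$.
\item[(E4)] Its span contains an endpoint of an episode or tail of class at least $Kq$.
\item[(E5)] $\int_e\xi>\eta q$.
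\end{itemize}
\end{definition}

\begin{lemma}\label{lem:exc}
The exceptional episodes have weight at most $CZ$.
\end{lemma}

The next lemma is the central step. It shows that every regular episode contains time during which there is no light block.

\begin{lemma}\label{lem:wit}
A regular episode $e$ of class $q$ contains a set $\Omega_e$ with $|\Omega_e|\ge\eta q/m$ on which $X_q=0$. Moreover, at each moment of $\Omega_e$, either a queue job of size in $(\eta q,2\eta q]$ is in service, or $X^o_q\in(q/8,q/4]$.
\end{lemma}

By Lemma~\ref{lem:tail}, such time uses up the tails of larger classes that have the same heavy blocks. This limits how many tails can overlap.

\begin{lemma}\label{lem:pack}
One can discard regular episodes of weight at most $CZ$ so that every moment lies in at most $C(\bar n+1)K\log K$ tails of the remaining regular episodes.
\end{lemma}

The five lemmas are proved in the appendices.

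\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Y(\tau)$ count the tails of exceptional or discarded episodes that contain $\tau$. Lemmas~\ref{lem:tail}, \ref{lem:exc} and~\ref{lem:pack} give $\int Y\,d\tau\le CZ/\epsilon$. Lemmas~\ref{lem:count} and~\ref{lem:pack} give
\[
n\le CK\log K\,(\bar n+\one[L>0])+CY .
\]
When $L>0$ the total rate is at least $1$, so $|\{L>0\}|\le2\sum_jp_j$. Using $dt\le d\tau$ and \eqref{eq:ref},
\begin{equation}\label{eq:main}
\int n\,dt\le CK\log K\cdot C_\opt+CZ/\epsilon .
\end{equation}

\noindent\textbf{Speed augmentation.} Here $\xi=0$ and $|H|\le\int\bar n\,dt/K$, so $Z=O(C_\opt/K)$. Take $K=\lceil(\epsilon\ln(1/\epsilon))^{-1/2}\rceil$. Realizing the rates as in Section~\ref{sec:model} needs speed $(1+\epsilon)^2$. Replacing $\epsilon$ by $\epsilon/3$ proves (b).

\noindent\textbf{Speed scaling.} Take $\epsilon=\ln\alpha/(4\alpha)$ and $K=\lceil\sqrt\alpha/\ln\alpha\rceil$. On $H$ we have $s\le\bar n^{1/\alpha}\le2\bar n/K$, so again $|H|=O(C_\opt/K)$. Next, for each server,
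\[
\min(\bar n,K)\,(s^o_k-s)^+\le12\epsilon\bar n+\epsilon(s^o_k)^\alpha .
\]
For $s^o_k\le1+12\epsilon$ this holds because $s\ge1$. Otherwise it holds because $(s^o_k)^{\alpha-1}\ge\alpha^2\ge K/\epsilon$. Thus $\int\min(\bar n,K)\xi\,d\tau=O(\epsilon C_\opt)$. By \eqref{eq:main}, the flow time is
\[
O\bigl(K\log K+1/(\epsilon K)\bigr)\,C_\opt=O(\sqrt\alpha)\,C_\opt .
\]
The servers run only when $n_r>0$ or $L>0$, at speed at most $(1+\epsilon)^2s$. Since $(1+\epsilon)^{2\alpha}\le\sqrt\alpha$, the energy is at most $m\sqrt\alpha\,(\int n_r\,dt+2\sum_jp_j)$. This proves (a).
\end{proof}

\section{Worst Case Competitive Ratio: Lower Bounds}

We return to real time and treat both problems together. For speed scaling, put $\epsilon=3\ln\alpha/\alpha$, and call work \emph{fast} if it is done at speed above $1+\epsilon$. For large $\alpha$, a unit of fast work costs energy at least $(1+\epsilon)^{\alpha-1}\ge\alpha^2\ge3/\epsilon^2$. Under speed augmentation there is no fast work.

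\begin{definition}
Let $w,\ell>0$ and $T=w/(4m\epsilon)$. A \emph{$(w,\ell,R)$-gadget} is an adaptive adversary that releases jobs in a prologue and then names an integer $a\ge1$. After a pause of any length in $[T,2T]$, it releases a possibly empty epilogue. It must satisfy two conditions.
\begin{itemize}
\item[(G1)] The prologue and epilogue last at most $\ell$ in total. Some offline schedule keeps all servers busy at speed $1$ throughout both, idles in the pause, finishes all the jobs, and costs at most $\min(a/R,2m)\,T$.
\item[(G2)] If the algorithm does at most $w/4$ fast work in the prologue, then at least $a$ prologue jobs remain unfinished after any further $w$ units of work.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:nest}
If there is a $(w,\ell,R)$-gadget with $1\le R\le1/\epsilon$ and $mR\ell\le T/2$, then the competitive ratio is at least $R/20$.
\end{lemma}

\begin{proof}
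We define adversaries $\mathcal S_A$ for integers $A\le mR$. For $A\le0$, $\mathcal S_A$ releases $m$ unit jobs and lasts one time unit. For $A\ge1$, it plays the gadget. It fills the pause with consecutive copies of $\mathcal S_{A-a}$, until the pause first has length at least $T$. Each copy is scaled down, in time and size alike, to last at most $w/(8ma)$. Scaling preserves cost per unit time.

By induction, an offline schedule finishes a run of $\mathcal S_A$ within its duration, with all servers busy at speed $1$. Its cost per unit time is $2m$ for $A\le0$, and at most $4m+A/R\le5m$ for $A\ge1$.

Charge the algorithm for the energy it uses during a run, and for the flow time that the run's jobs accumulate during the run. We claim that for $A\ge1$ the charge per unit time is at least $A(1-\ell/T)^A$, whatever other jobs are present.

The run lasts at most $3T$. If the algorithm does more than $w/4$ fast work in it, the energy is at least $3w/(4\epsilon^2)\ge3TA$, and the claim holds.

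Otherwise consider any moment of the pause. The work done since the pause began exceeds the total size of the earlier copies by at most
\[
\epsilon mT+2m\cdot\frac{w}{8ma}+\frac w4\le\frac{3w}4 .
\]
If at most $w$ of this work went to prologue jobs, at least $a$ of them are unfinished. If not, the earlier copies have unfinished volume above $w/4$, in jobs of size at most $w/(8ma)$. In both cases at least $a$ jobs from outside the current copy are unfinished. Add the charge for the current copy, and note that the pause is at least a $1-\ell/T$ fraction of the run. The claim follows by induction.

For $A=\lfloor mR\rfloor$, the charge per unit time is at least $A/2\ge mR/4$.
\end{proof}

Below, $K$ is an integer, and a \emph{stream of width $k$} releases $k$ jobs of size $1/K$ every $1/K$ time units.

\subsection{A Fixed Number of Servers}

\begin{theorem}\label{thm:lower}
Fix $m\ge2$. Every deterministic algorithm has ratio $\Omega(\sqrt\alpha)$ for speed scaling as $\alpha\to\infty$, and ratio $\Omega(\sqrt{\log(1/\epsilon)/\epsilon})$ for speed augmentation as $\epsilon\to0$.
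\end{theorem}

\begin{proof}
Let $K=\lceil(\epsilon\ln(1/\epsilon))^{-1/2}\rceil$, $r=\lfloor\log_2K\rfloor$, $w=1/4$ and $\ell=4K$. Put $b_i=2^{i+1}-2$, so that $b_0=0$ and $b_i=2b_{i-1}+2$.

Round $i\le r$ releases a job $J_i$ of size $b_i$. It then plays a stream of width $m-1$ for time $b_{i-1}$, followed by a stream of width $m$ for time $1$. The rounds last at most $2K$ in total. By default, the offline schedule runs stream jobs on arrival, and runs $J_{i-1}$ on the free server in round $i$.

\noindent\textbf{Case 1: in some round $i$, the algorithm does at most $b_{i-1}+1/2$ work on $J_i$.}
After the first such round, end the prologue with a stream of width $m-2$ for time $b_{i-1}+1$. Name $a=1$, and use no epilogue. The algorithm is left with at least $1/2-\epsilon K-w/4>w$ of $J_i$, which gives (G2).

The offline schedule dedicates one server to $J_i$ from its release. This postpones $J_{i-1}$ and $K$ stream jobs. During the final stream, it runs those $K$ jobs and then $J_{i-1}$ on the remaining free server. No server idles, and the cost is $O(K)$.

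\noindent\textbf{Case 2: there is no such round.}
Round $i$ releases stream volume $m(b_{i-1}+1)-b_{i-1}$. So after round $r$ the algorithm has unfinished stream volume at least
\[
r/2-2m\epsilon K-w/4\ge r/4+w .
\]
Name $a=\lfloor Kr/4\rfloor$. The default offline schedule holds only $J_r$ through the pause. It runs $J_r$ during the epilogue, which is a stream of width $m-1$ for time $b_r$. Its cost is at most $O(K)+2T\le3T$.

We have $T=\Theta(1/\epsilon)$ and $Kr=\Theta(1/(\epsilon K))$. Hence Lemma~\ref{lem:nest} applies with $R=\gamma/(\epsilon K)$, for a small constant $\gamma>0$ depending on $m$. This is $\Omega(\sqrt{\log(1/\epsilon)/\epsilon})$, which is $\Omega(\sqrt\alpha)$ when $\epsilon=3\ln\alpha/\alpha$.
\end{proof}

\begin{rem}\label{rem:srpt}
Suppose the algorithm always serves the $m$ shortest jobs, at any speeds. Play only round $1$, with $K=2$, and continue as in Case 1. With at most $1/16$ fast work, $J_1$ receives at most $\epsilon+1/16$ work in the round. So for fixed $m$, Lemma~\ref{lem:nest} applies to this algorithm with $R=\Omega(1/\epsilon)$. Thus SRPT has ratio $\Omega(1/\epsilon)$ for speed augmentation and $\Omega(\alpha/\log\alpha)$ for speed scaling.
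\end{rem}

\subsection{Many Servers}

\begin{theorem}\label{thm:many}
Every deterministic algorithm has ratio $\Omega(\sqrt{m/\epsilon})$ for speed augmentation when $2\le m\le2\epsilon^{-1/5}$, and ratio $\Omega(\sqrt{m\alpha/\log\alpha})$ for speed scaling when $2\le m\le(\alpha/\ln\alpha)^{1/5}$. Here $\epsilon$ is sufficiently small, $\alpha$ is sufficiently large, and all constants are absolute.
\end{theorem}

\begin{proof}
In both problems $m\le2\epsilon^{-1/5}$. By Theorem~\ref{thm:lower} we may assume $m\ge64$. Let $\mu=\lfloor m/32\rfloor$, $w=\mu/128$, $\ell=m$ and $K=\lceil(m\epsilon)^{-1/2}\rceil$. Then $T=\Theta(1/\epsilon)$ and $K=\Omega(m^2)$.

The prologue will last at most $\mu+2$. When checking (G2), we may therefore assume that the work done in it beyond unit speed is at most $m\epsilon(\mu+2)+w/4\le\mu/256$.

Release $\mu$ large jobs of size $\mu$, and play a stream of width $m-\mu+1$ for time $\mu$. While serving the stream, an offline schedule can either finish all large jobs but one, or leave one unit of each. If the algorithm now has more than $\mu/2$ large jobs of remaining size at least $1/4$, add a \emph{burst}: a stream of width $m$ for time $1$. There are then three cases.

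\noindent\textbf{Case 1: the algorithm has unfinished stream volume at least $\mu/64$.}
Name $a=\lceil K\mu/128\rceil$. The first offline schedule holds one job through the pause. It finishes that job during the epilogue, a stream of width $m-1$ for time $\mu$. Its cost is at most $O(m^2)+2T\le3T$.

\noindent\textbf{Case 2: Case 1 fails and there was no burst.}
End the prologue with a stream of width $m-\mu$ for time $1$. The second offline schedule finishes everything, at cost $O(m^2)$. At unit speed, the algorithm can do at most $\mu/2+\mu/8$ work on large jobs during this stream. It is left with volume at least $3\mu/8-\mu/64-\mu/256>w$. Name $a=1$.

\noindent\textbf{Case 3: Case 1 fails and there was a burst.}
End the prologue with $\mu/m\le1/32$ time units without arrivals. The second offline schedule finishes the large jobs during the burst, and then clears the $K\mu$ postponed stream jobs by the wrap-around rule. Its cost is $O(m^2+Km)$.

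Apart from work beyond unit speed, the algorithm does at most $\mu/64$ work on large jobs during the burst and at most $\mu/32$ after it. So after a further $w$ units of work, their remaining sizes $x_j$ satisfy
\[
\sum_j\min(x_j,1/4)\ge\frac\mu8-\frac\mu{64}-\frac\mu{32}-\frac\mu{256}-\frac\mu{128}\ge\frac\mu{16}.
\]
Name $a=\lceil\mu/4\rceil$.

In all three cases, the conditions of Lemma~\ref{lem:nest} hold with $R=\gamma\sqrt{m/\epsilon}$, for a small absolute constant $\gamma>0$.
\end{proof}

\section{Concluding Remarks}

On any fixed number $m\ge2$ of servers, the optimal deterministic ratio is $\Theta(\sqrt\alpha)$ for flow time plus energy, and $\Theta(\sqrt{\log(1/\epsilon)/\epsilon})$ for flow time with speed $1+\epsilon$. SRPT is of optimal order at fixed speeds, but loses this property once a little extra speed is available.

The results are asymptotic. Our constants are large, and we claim no improvement for $\alpha=2$ or $3$. We have not determined the best bound that is uniform in $m$, although Theorem~\ref{thm:many} shows that its exponent in $\alpha$ is at least $3/5$. The effect of randomization is also left open.

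\appendices

\section{Properties of the Stack}\label{app:stack}

Let $\Gamma=4m^2K$, and let $\sigma(u)$ be the volume of a pool without its $u$ largest jobs.

\begin{lemma}\label{lem:stack}
The following hold at all times.
\begin{enumerate}
\item[(a)] There are at most $n_r$ blocks, and their largest sizes are nonincreasing along the list.
\item[(b)] A job that has never been left in a buffer gets rate above $1$ only in a stall.
\item[(c)] $\sigma(u)\le2\sigma e^{-u/\Gamma}$. The volume of a block is at most $K^2$ times its largest size.
\item[(d)] Every real job in the core or shelf of a block of scale $v$ has $p_j>v/K^8$.
\item[(e)] The virtual schedule has $O(n_rK\log K)$ unfinished jobs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An expelled job is no larger than the inserted job. It is also no larger than some job that the block held before and still holds. A block is not served while a later one exists, so the second claim follows.

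Let $V_i$ be the volume in the blocks after the $i$th. Let $V^r_i$ be the volume of the reference without its $i$ largest jobs. We show that $V_i\le V^r_i$. Clearly $V_0=V_0^r$. For $i\ge1$, an arrival of size $p$ changes $V^r_i$ to $\min(V^r_i+p,V^r_{i-1})$, and changes $V_i$ to at most $\min(V_i+p,V_{i-1})$. Between arrivals, $V_i$ falls at rate $m$ while positive, and $V_i^r$ falls no faster. Taking $i=n_r$ proves the first claim.

(b) We maintain that every pool job that did not come from the buffer has size at most $h$. In a layout, such a job occupies disjoint offsets in at most two lanes. It is therefore served in one lane at a time, at rate at most $1$, and its size stays at most $h$. An insertion without merges does not lower $h$. Merging a leader of size $x$ leaves $h\ge x$. Leaders merge in increasing order, and each is at least as large as the value of $h$ before the event. So the property is preserved.

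(c) We maintain, for all integers $u\ge0$,
\begin{equation}\label{eq:pool}
\sigma(u)\le\sigma\exp\bigl(-(u-mK(\lambda+2))/\Gamma\bigr).
\end{equation}
At a layout, the jobs other than the $u$ largest form an initial segment of the tape. This segment consists of whole lanes and a prefix of one more. Its share of the remaining tape cannot grow under service, so \eqref{eq:pool} persists until the next layout.

Now take a major insertion with its merges, or a group of merges during service. Use primes for values after the event. Suppose $r\le m$ leaders merge. Let $\iota=1$ if an inserted job joins the pool directly, and $\iota=0$ otherwise. Put $y=\iota/K+r/m\le2$. Each merged leader has size at least $h\ge\sigma/m$, so
\[
\sigma'\ge(1+y)\sigma\ge e^{y/2}\sigma .
\]
The pool gains $k\le2mK$ jobs, and
\[
k-mK(\lambda'-\lambda)\le\iota+r(mK+1)\le\Gamma y/2 .
\]
For $u\ge k$, the bound $\sigma'(u)\le\sigma(u-k)$ now gives \eqref{eq:pool} after the event. For $u<k$, \eqref{eq:pool} is trivial.

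Since $mK(\lambda+2)\le\Gamma/2$, the first claim follows. In particular, the $2\Gamma$ largest jobs hold at least half of the pool's volume. This gives the second claim for large $K$.

(d) The scale increases, and the core gains jobs, only at major insertions. After each of these, Step 2 restores the property. A job that enters the shelf later has size above $v/K^2$.

(e) After a major insertion, all real pool jobs are larger than $\sigma/K^8$. By (c) there are $O(K\log K)$ of them. So a block always holds $O(K\log K)$ real jobs, which is at most $K^2$ for large $K$.

A major insertion caused by the arrival of job $i$ leaves the scale at most $(mK^2+K+1)p_i\le K^3p_i$. The $O(K\log K)$ jobs detached by $i$ thus have volume at most $K^2\cdot K^{-5}p_i$. They are finished by the time the reference finishes $i$. Together with (a), this proves (e).
\end{proof}

\section{Proof of Lemmas~\ref{lem:count} and~\ref{lem:tail}}

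A job has at most three tickets in each class, so its tickets of class at most $q$ have total size at most $6q$. It also has at most three tickets with positive credit, and none once $x_j=0$. By Lemma~\ref{lem:stack}(e),
\begin{equation}\label{eq:credit}
\sum_qG_q/q=O(n_rK\log K).
\end{equation}

Let $U_q$ be the unfinished volume of the tickets of class at most $q$, and let $D_q=U_q-G_q$. Issuing a ticket does not change $D_q$. Credits fall at total rate at most $3m$, so $\dot D_q\le3m$.

Call a moment \emph{saturated} if all the rate $m\rho-\sum_jy_j$ goes to tickets of class at most $q$. At any other moment, every job with such an unfinished ticket runs at rate $\rho$. There are then fewer than $m$ of these jobs, so $U_q\le6mq$.

Suppose $X_q=0$. Then the stack is empty or its last block is heavy. A heavy last block gives rate at least $1$ to its shelf, to its core, or to a queue job that was huge when chosen. By Lemma~\ref{lem:stack}(d), real jobs with $p_j\le Kq$ therefore get rate at most $m-1$ from the stack. Only these jobs have (T1) tickets of class at most $q$. Hence, at every saturated moment,
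\begin{equation}\label{eq:drain}
\dot D_q\le-m\rho+\sum_jz_j+\frac1K\sum_{p_j\le Kq}z_j\le-\epsilon-\frac1K\one[X_q=0].
\end{equation}
It follows that $D_q\le6mq$ at all times.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a pending class $q$. Among its unfinished tickets that have received service, take the last one issued. When it was served, the owners of all earlier unfinished tickets ran at rate $\rho$. So the started tickets belong to at most $m$ jobs, and number at most $3m$. The unstarted ones number at most $2U_q/q\le12m+2G_q/q$. An unfinished job is unfinished in the virtual schedule or has an unfinished ticket. The first claim now follows from \eqref{eq:credit} and Lemma~\ref{lem:stack}(e).

For the second claim, take any $N$ positive numbers $x_i$. At most $O(N\log K)$ classes satisfy
\[
\sum_{x_i\le K^{11}q}x_i>\eta q .
\]
Indeed, $O(N\log K)$ classes have some $x_i\in(q,K^{11}q]$. There are at most $2N/\eta$ others, because $\sum_q\sum_{x_i\le q}x_i/q\le2N$. Apply this to the $n_o$ jobs of $\opt$, to the at most $mKn_r$ buffered jobs, and to the block volumes, using Lemma~\ref{lem:stack}(c). Finally, \eqref{eq:credit} bounds the number of classes with $G_q>\eta q$.
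\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
No ticket of class $q$ is issued inside $T$. So one such ticket, of some job $j$, is unfinished throughout $T$.

Suppose $j$ is neither covered nor detached when $T$ starts. Then $p_j\le Kq$, and $j$ is in a core. By Lemma~\ref{lem:stack}(d) its block is light. Since $q$ is not busy, $x_j\le\eta q$. So in every case, either $j$ gets at most $\eta q$ direct work in $T$, or its direct rate is at most $mK^{-3}\le1/2$.

At unsaturated moments $j$ runs at rate $\rho\ge1$, and everything beyond its direct rate goes to its tickets of class at most $q$. These total at most $6q$. Hence the unsaturated part of $T$ has measure at most $14q$.

Now $D_q\le6mq$ when $T$ starts, and $D_q\ge-G_q\ge-\eta q$ when it ends. Integrating \eqref{eq:drain} over the saturated part, and $\dot D_q\le3m$ over the rest, gives both bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:exc}}

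A moment lies in at most two spans of any one class. We bound the weight for each condition separately.

(E1) Job $j$ causes at most six of the listed events for each class, and only for classes $q<p_j/(\eta K)$. Summing a geometric series gives weight $O(\sum_jp_j/K)$.

(E2) A scale falls only through service, at rate at most $m$. So the episode contains time at least $\eta Kq/m$ during which the last block has scale in $(\eta Kq,2\eta Kq]$. These sets of times are disjoint for distinct episodes. The stack is served for total time $\sum_jp_j/m$, so the weight is $O(\sum_jp_j/K)$.

(E3) Job $j$ accounts for weight $O(\chi_j)$, and $\sum_j\chi_j\le m|H|$.

(E4) An episode of class $q'$ and its tail have three endpoints, which account for weight $O(q'/K)$. The total is $O(\sum_jp_j/K)$.

(E5) First consider episodes contained in $H$. During an episode of class $q$, the credit of its ticket falls from above $q/2$ to at most $\eta q$. Credits fall at total rate at most $3m$, so these episodes have weight $O(|H|)$.

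Now consider the episodes that are not contained in $H$ and do not satisfy (E4). Suppose $N$ of them contain a given moment. By Lemma~\ref{lem:count}, $N\le C\bar nK\log K$. Also, the one of smallest class is contained in all but $O(\log K)$ of the others, and it includes a moment with $\bar n\le K$. Lemma~\ref{lem:count} at that moment gives $N\le CK^2\log K$. Hence those that satisfy (E5) have weight at most $CK\log K\int\min(\bar n,K)\xi\,d\tau$. \qed

\section{Proof of Lemma~\ref{lem:wit}}

Since (E1) fails, the heavy blocks are the same throughout $e$, and all arrivals have size at most $\eta Kq$. This is below $v/K^2$ for a heavy block. So all insertions into heavy blocks are minor, and nothing enters their shelves or cores.

\medskip\noindent\textbf{Case 1: at some moment of $e$, the buffer of a heavy block holds a non-huge job larger than $2\eta q$.}
That job is in the queue, since $q$ was not busy before $e$. Consider the largest size of a non-huge job in this queue. Insertions do not decrease it, and it is at most $\eta q$ after $e$. So service drives it through $(\eta q,2\eta q]$, which takes time at least $\eta q/m$. At these moments the heavy block is last, so $X_q=0$. They form $\Omega_e$.

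\medskip\noindent\textbf{Case 2: there is no such moment.}
Let $\mathcal B$ denote the block just after the heavy ones, regarded as empty when absent. Since (E2) fails and $X_q\le\eta q$ after $e$, the scale of $\mathcal B$ is at most $2\eta Kq$ throughout $e$. Hence every job in its buffer, or in a later block, has size at most $2\eta q$.

Take a ticket of class $q$ issued in $e$, to job $j$ at time $\tau_1$. We have $p_j\le\eta Kq$, so it is not a (T1) ticket. No buffer holds a non-huge job larger than $2\eta q$, so it is not a (T2) ticket. Thus $j$ is a leader of a stalled block, and $x_j>q/2$. This block is light by Lemma~\ref{lem:stack}(d), so it is $\mathcal B$. The earlier (T3) tickets of $j$ total more than $q/2-p_j/K$, and their credit is used up. Therefore
\begin{equation}\label{eq:excess}
\int^{\tau_1}(z_j-1)^+\,d\tau\ge q/2-\eta q .
\end{equation}
We will deduce that $X^o_q-X_q\ge q/4$ at time $\tau_1$.

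Let $S$ be the set of leaders of $\mathcal B$ that are larger than $2\eta q$ at $\tau_1$. Jobs in cores never change block. So the size bounds above show that each member of $S$ arrived during $e$ and became a leader of $\mathcal B$ on arrival.

Up to $\tau_1$, the members of $S$ are strictly larger than all other leaders of $\mathcal B$. To see this, note that service preserves order and ties, and that equal leaders merge or finish together. A leader at least as large as a member of $S$ would therefore belong to $S$.

List the queue of $\mathcal B$ in decreasing order, padded with zeros to $(m-1)K$ positions. Append the shelf, in decreasing order and padded to $K$ positions. Let $W(u)$ be the volume in positions after $u$, plus the volume of all later blocks. Let $W^o(u)$ be the volume of the non-huge jobs of $\opt$ outside $S$, without the $u$ largest of them. An arrival of size $p$ outside $S$ changes $W^o(u)$ to
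\begin{equation}\label{eq:arr}
\min\bigl(W^o(u)+p,\;W^o(u-1)\bigr).
\end{equation}
Here and below, the second term of such a minimum is omitted when $u=0$.

\medskip\noindent\textbf{Claim 1:} Let $\theta=2\eta q/K$. Throughout $e$, for $0\le u\le K$,
\[
F(u):=W((m-1)K+u)\le W^o(u)+u\theta+\eta q+\int\xi ,
\]
where the integral runs from the start of $e$.

\noindent\textbf{Proof of Claim 1:} It holds initially, as $X_q\le\eta q$. While positive, $F(u)$ falls at rate $m$, and the right side falls no faster. Major insertions do not increase $F$, which covers the arrivals of $S$.

At any other arrival, of size $p$, at most one job overflows the queue, and its size $x$ is at most $p$. If it is shelved, $F(u)$ becomes $\min(F(u)+x,F(u-1))$. If it is expelled directly, then $x\le\theta$ and $F(u)$ becomes $F(u)+x$. In every case the new value is at most $\min(F(u)+p,F(u-1)+\theta)$. By \eqref{eq:arr}, the claim is preserved.

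\medskip
Let $J$ be the first member of $S$ to arrive, at time $\tau_0$. On $[\tau_0,\tau_1]$, let $l\in\{1,\dots,m-1\}$ count the members of $S$ that have arrived. Put $a=(m-l-1)K$ and
\[
\Psi=\max_{0\le u\le K}\bigl[W(a+u)-W^o(u)\bigr].
\]
The arrival of $J$ empties the buffer. So Claim 1 with $u=K$, and the failure of (E5), give $\Psi(\tau_0)\le4\eta q$. At the stall $W\equiv0$, so $\Psi(\tau_1)\ge-W^o(0)$.

Extend the service parameter $c$ of $\mathcal B$ by setting $c=m$ when its shelf or a later block is served. Apart from the excess over rate $1$ in stalls, the stack gives $S$ total rate $\zeta=\min(l,m-c)$. Let $\zeta^o$ be the total rate of $\opt$ on $S$.

\medskip\noindent\textbf{Claim 2:} $\Psi$ has no upward jumps, and almost everywhere
\[
\dot\Psi\le\zeta-\zeta^o+\xi+m\,\one[\,n_o>K\text{ and $\mathcal B$ is last}\,].
\]

\noindent\textbf{Proof of Claim 2:} An arrival in $S$ empties the buffer and leaves $W^o$ unchanged. So no term increases, although $a$ changes. Any other arrival, of size $p$, changes $W(i)$ to at most $\min(W(i)+p,W(i-1))$ for $i\le(m-1)K$. By \eqref{eq:arr}, $\Psi$ does not increase.

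Between arrivals, each $W^o(u)$ falls at rate at most $m+\xi-\zeta^o$.

Suppose $c>m-l$. Then $\zeta=m-c$, and every $W(a+u)$ falls at rate at least $c$. The bound follows.

Suppose $c\le m-l$. Then $\mathcal B$ is last, $\zeta=l$ and $W(a+K)=0$. If $W(a+u)>0$, the queue is longer than $a$, so $c=m-l$. Then $W(a+u)$ falls at rate at least $m-\zeta$, and this term obeys the bound. Among the other terms, the largest is $-W^o(K)$. If $n_o\le K$, it is identically zero, and $l-\zeta^o+\xi\ge0$. If $n_o>K$, its derivative is at most $m+\xi-\zeta^o$. This proves the claim.

\medskip
Job $J$ is a leader of $\mathcal B$ throughout $[\tau_0,\tau_1]$. Since (E3) and (E5) fail, integrating Claim 2 gives
\[
\int_{\tau_0}^{\tau_1}(\zeta^o-\zeta)\le W^o(0)+(m+5)\eta q ,
\]
with $W^o(0)$ evaluated at $\tau_1$. Let $x(S)$ and $x^o(S)$ be the volumes of $S$ at $\tau_1$ in the stack and in $\opt$. With \eqref{eq:excess}, we get
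\[
x^o(S)-x(S)\ge q/2-W^o(0)-(m+6)\eta q .
\]
At $\tau_1$ we have $X^o_q=x^o(S)+W^o(0)$ and $X_q\le x(S)+2m\eta q$. So $\Delta=X^o_q-X_q$ satisfies
\[
\Delta(\tau_1)\ge q/2-(3m+6)\eta q\ge q/4 .
\]

After $e$, on the other hand, $\Delta\le\eta q<q/8$. An arrival of size $p$ adds $p$ to $X^o_q$ and at most $p$ to $X_q$, so $\Delta$ has no downward jumps. Between arrivals, $\dot\Delta\ge-\xi-m\one[X_q=0]$.

Let $\Omega_e$ be the set of moments of $e$ with $X_q=0$ and $X^o_q\in(q/8,q/4]$. Since $\Delta$ must descend through $(q/8,q/4]$,
\[
q/8\le\int_e\xi+m|\Omega_e| .
\]
Hence $|\Omega_e|\ge q/(16m)\ge\eta q/m$. \qed

\section{Proof of Lemma~\ref{lem:pack}}

Define the \emph{level} of a regular episode as the number of heavy blocks plus the number of huge jobs of $\opt$. Since (E1) fails, the level is constant on the span.

At any moment, both counts are nonincreasing in $q$. So two classes with the same level have the same heavy blocks and the same huge jobs of $\opt$. They therefore have the same values of $X_q$ and $X^o_q$.

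At most two queue jobs are in service at once. By Lemma~\ref{lem:wit}, a moment thus lies in at most three sets $\Omega_e$ of a given level.

Write $q_e$ for the class of $e$. For regular episodes of the same level, write $e\prec e'$ if $q_{e'}\ge Kq_e$ and the span of $e$ meets the tail of $e'$. Since (E4) fails for $e$, its span then lies inside that tail. Moreover $X_{q_{e'}}=0$ on $\Omega_e$. Lemmas~\ref{lem:tail} and~\ref{lem:wit} now give, for an integer constant $C_1$,
\[
\sum_{e\prec e'}q_e\le C_1Kq_{e'} .
\]
Let $r=\lceil\log_2K\rceil$, and let $N(e)$ count the chains $e\prec e_1\prec\dots\prec e_r$. Iterating the last inequality gives
\begin{equation}\label{eq:chains}
\sum_eq_eN(e)\le(C_1K)^r\cdot4\sum_jp_j .
\end{equation}

Discard $e$ if at least $d=r(2C_1K+r)$ episodes $e'$ satisfy $e\prec e'$. The tails of these episodes all contain $e$, so their classes are distinct. Sort $d$ of them by class, split them into $r$ consecutive groups of equal size, and choose one of the first $2C_1K$ in each group. Consecutive choices differ in class by a factor of at least $2^r\ge K$, so they form a chain. Hence $N(e)\ge(2C_1K)^r$. By \eqref{eq:chains}, the discarded weight is at most $4\cdot2^{-r}\sum_jp_j\le4Z$.

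Finally, fix a moment and a level. Among the remaining episodes of that level whose tails contain the moment, let $e$ have the smallest class. All but $O(r)$ of the others satisfy $e\prec e'$, so there are $d+O(r)=O(K\log K)$ in all. At that moment every level lies in $\{0,\dots,\bar n\}$, which completes the proof. \qed

\end{document}
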